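# Sharp bounds on the gap of the continuous relaxation of the constrained $\ell_2-\ell_0$ problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Bechensteen, Blanc-Féraud and Aubert carried the construction of the exact CEL0 penalty over to least squares under a $k$-sparse constraint, and found that the resulting relaxation is not exact. We ask how inexact it can be. Let $m_k$ be the optimal value with $k$ non-zero entries and let $q_k$ be the relaxed value. For every matrix with normalized columns and all data, we prove that $m_k\le\frac98q_k$ and that $m_k-q_k\le\frac14(m_k-m_{k+1})$. Thus the relaxation gains at most a quarter of what one additional non-zero entry would gain. The constant $9/8$ is attained for each $k$, and $1/4$ is the best constant valid for all $k$. No restricted isometry, coherence or rank condition is needed. The proof gives a deterministic polynomial-time rounding which can be started from any point and which preserves signs, so both bounds also hold under a positivity constraint.

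**Keywords** inverse problems · $\ell_0$ problem · relaxation gap · quadratic envelope · rounding · Sampford sampling

## 1 Introduction

Let $A\in\mathbb R^{M\times N}$ have columns of norm one, let $d\in\mathbb R^M$, and set $f(x)=\frac12\|Ax-d\|^2$. The constrained $\ell_2-\ell_0$ problem is

$$m_k=\min\{f(x):\|x\|_0\le k\}.\tag{1}$$

Bechensteen, Blanc-Féraud and Aubert [4] replace it by the continuous problem

$$q_k=\inf_{x\in\mathbb R^N}G_Q(x),\qquad G_Q(x)=f(x)+Q(x),\tag{2}$$

where

$$Q(x)=-\frac12\|x\|^2+\sup_{w\in\mathbb R^N}\Big(\langle w,x\rangle-\frac12\sum_{i=1}^k w_i^{\downarrow2}\Big)\tag{3}$$

and $w^\downarrow$ is $w$ sorted by decreasing magnitude. The penalty $Q$ is non-negative and vanishes exactly on $k$-sparse vectors, so $q_k\le m_k$.

For the penalized $\ell_2-\ell_0$ problem, the same construction gives the CEL0 relaxation, which is exact for every $A$ [14]. For (1), a $2\times2$ example in [4] shows that $q_k<m_k$ can occur. The algorithm of [4] therefore ends with a "fail-safe", which keeps the $k$ largest entries and refits them. This raises two questions. How large can $m_k-q_k$ be? How much must be lost in returning from a relaxed solution to a sparse one? We first recall what is known.

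*Exactness under hypotheses* The function $Q$ is a quadratic envelope in the sense of Carlsson [5]. His theorem shows that $f+\gamma Q$ preserves the global minimizers of (1) when $\gamma>\|A\|^2$. It does not cover (2), since $\|A\|\ge1$ here. Carlsson, Gerosa and Olsson [6] give recovery results for (2) under a lower restricted isometry condition and a bound on the noise. These results do not estimate the gap when exactness fails.

*Gaps of convex relaxations* The quantity $\|x\|^2+2Q(x)$ is the squared $k$-support norm [2], which underlies the standard convex relaxation of sparse ridge regression [12]. Askari, d'Aspremont and El Ghaoui [3] prove that the value of that relaxation lies between the sparse optima at levels $k$ and $k+r+2$, where $r$ is the rank of the design. Yi and Li [15] obtain a relaxed solution with at most $k+r-1$ non-zero entries, and show that this bound is tight. These are the closest results in form to ours. They concern a weaker but tractable relaxation, and the number of additional entries grows with the rank. We know of no earlier dimension-free bound on the gap of (2).

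*Rounding* Independent randomized rounding [12] lets the size of the support fluctuate, possibly by an amount of order $\sqrt k$. Pipage rounding [1] keeps the size fixed and is applied to sparse regression in [15]. We use another fixed-size scheme, Sampford's design from survey sampling [13,10], together with a variance inequality of Gabler [8].

*Contributions and outline* We prove that, for all $A$, $d$ and $k$,

$$\max\Big(\frac89m_k,\ \frac34m_k+\frac14m_{k+1}\Big)\le q_k\le m_k.\tag{4}$$

Section 2 moves an arbitrary point, without loss, to one that satisfies first- and second-order conditions. Section 3 rounds such a point, proves (4) in a pointwise form (Theorem 1), and shows that neither constant can be improved (Theorem 2). Section 4 turns the proof into a fail-safe with a guarantee. Section 5 treats the positivity constraint that arises in microscopy.

*Notations and Assumption*

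- We assume $1\le k<N$. The columns $a_i$ of $A$ satisfy $\|a_i\|=1$, which is no restriction for (1) [4, Proposition 1].
- $A_F$ and $x_F$ are the restrictions to an index set $F$, and $\#F$ is its cardinality.
- $e_i$ is a coordinate vector and $\mathbf 1$ is the vector of ones.
- A vector $y$ *conforms* to $x$ if $y_ix_i>0$ whenever $y_i\ne0$.

## 2 Reduction of the relaxed problem

### 2.1 Preliminary results

The following description of the $k$-support norm is known [11]. We include the proof because we need the minimizer.

**Lemma 1** *For every $x$,*

$$Q(x)=\min\Big\{\frac12\sum_{i\in\operatorname{supp}x}x_i^2\Big(\frac1{z_i}-1\Big):\ z\in(0,1]^{\operatorname{supp}x},\ \sum_iz_i\le k\Big\}.\tag{5}$$

*If $\|x\|_0>k$, the minimum is reached at $z_i=\min(1,|x_i|/\tau)$, where $\tau>0$ is such that $\sum_iz_i=k$.*

*Proof* For any admissible $z$ we have $\sum_{i\le k}w_i^{\downarrow2}\ge\sum_iz_iw_i^2$. Hence the supremum in (3) is at most $\frac12\sum_i x_i^2/z_i$. If $\|x\|_0\le k$, equality holds for $z=\mathbf 1$ and $w=x$.

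Otherwise $\tau$ exists by continuity. Take $w_i=x_i/z_i$ on the support of $x$ and $w_i=0$ elsewhere. On the support, $|w_i|=\max(|x_i|,\tau)$. Therefore

$$\sum_{i\le k}w_i^{\downarrow2}=\sum_iz_iw_i^2=\langle w,x\rangle=\sum_i x_i^2/z_i,$$

and equality holds again. □

*Remark 1* Keep each entry $x_i$ independently with probability $z_i$, and divide it by $z_i$. The expected value of $f$ is then $f(x)$ plus the expression minimized in (5). Thus (2) asks for $k$ non-zero entries *on average*. See [7] for a related probabilistic reading of a semidefinite relaxation. Our task is to fix the number of entries without losing much.

### 2.2 Reduced configurations

Changing the signs of $a_i$ and $x_i$ together changes neither $f$ nor $Q$. We may therefore start from a vector $x\ge0$.

**Definition 1** A *configuration* is a pair $(x,F)$ with $x\ge0$ and $\emptyset\ne F\subset\operatorname{supp}x$, such that

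$$T:=k-\#(\operatorname{supp}x\setminus F)\ge1\qquad\text{and}\qquad x_i<\tau(x_F)\quad\forall i\in F,$$

where $\tau(y)=\frac1T\sum_{i\in F}y_i$. For $y\in\mathbb R^F$, let $x[y]$ be $x$ with $x_F$ replaced by $y$, and put

$$V_F(y)=f(x[y])+\frac12\sum_{i\in F}y_i\big(\tau(y)-y_i\big).$$

The *value* of the configuration is $V=V_F(x_F)$. The configuration is *reduced* if the quadratic function $V_F$ has a positive definite Hessian and is minimized at $x_F$.

**Lemma 2** *Let $x\ge0$. There is a vector $\tilde x\ge0$ with $\operatorname{supp}\tilde x\subset\operatorname{supp}x$ such that either*

*(a) $\|\tilde x\|_0\le k$ and $f(\tilde x)\le G_Q(x)$, or*

*(b) for some $F$, the pair $(\tilde x,F)$ is a reduced configuration of value at most $G_Q(x)$.*

*Proof* If $\|x\|_0\le k$, take $\tilde x=x$. Otherwise take $\tau$ and $z$ from Lemma 1 and let $F=\{i:0<x_i<\tau\}$. This set is not empty, $T=\sum_{i\in F}z_i$ is a positive integer, and $\tau(x_F)=\tau$. By (5), $(x,F)$ is a configuration of value $G_Q(x)$.

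Now consider any configuration, and the cone

$$\mathcal C=\{y\in\mathbb R^F:0\le y_i\le\tau(y)\ \ \forall i\in F\}.$$

This cone contains no line, $V_F\ge0$ on it, and $x_F$ satisfies all its inequalities strictly. There are two cases.

*The Hessian of $V_F$ is not positive definite.* Then $V_F$ is concave along some line through $x_F$. This line meets $\mathcal C$ in a segment or a half-line. A concave function bounded below on such a set attains its minimum at an endpoint. We move to that endpoint.

*The Hessian is positive definite.* Let $y^*$ minimize $V_F$ on $\mathbb R^F$. If $y^*$ satisfies all the inequalities strictly, then $(x[y^*],F)$ is reduced and we stop. Otherwise we move from $x_F$ towards $y^*$ until an inequality becomes active.

Unless we have stopped, we reach a point $y\in\mathcal C$ with an active inequality and with $V_F(y)\le V$. If $y=0$, then $x[y]$ satisfies (a). Otherwise let

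$$\tilde F=\{i\in F:0<y_i<\tau(y)\},\qquad n=\#\{i\in F:y_i=\tau(y)\},$$

so that $\sum_{i\in\tilde F}y_i=(T-n)\tau(y)$. If $\tilde F$ is empty, then $n=T$ and $V_F(y)=f(x[y])$, which gives (a). If not, $(x[y],\tilde F)$ is a configuration with parameter $T-n\ge1$ and value $V_F(y)$. Since $\tilde F\subsetneq F$, the process ends after at most $N$ steps. □

Until the end of Section 3.3 we fix a reduced configuration $(x,F)$ of value $V$. Dividing $x$ and $d$ by $\tau(x_F)$, we assume that $\tau(x_F)=1$. We write

$$z=x_F,\qquad p=\mathbf 1-z,\qquad D=I-A_F^\top A_F,\qquad L=\#F-T.$$

The entries of $z$ and $p$ lie in $(0,1)$, with $\sum_i z_i=T$ and $\sum_i p_i=L$. The positive integer $L$ equals $\|x\|_0-k$. The diagonal of $D$ is zero because the columns are normalized. We measure the loss of a candidate $y\in\mathbb R^F$ by

$$\Psi(y)=2f(x[y])-2V.$$

**Lemma 3**

*(i) If $w\ne0$ and $\langle\mathbf 1,w\rangle=0$, then $w^\top Dw<0$. Moreover $0<D_{ij}\le1$ for $i\ne j$.*

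*(ii) If $y$ vanishes outside $S\subset F$, then*

$$\Psi(y)=\sum_{i\in S}(y_i-1)^2+T-\#S-(y-z)^\top D(y-z).\tag{6}$$

*(iii) For every $u\in\mathbb R^F$,*

$$2V\ge L-\|u-p\|^2+u^\top Du.\tag{7}$$

*Proof* The Hessian of $V_F$ is $\frac1T\mathbf 1\mathbf 1^\top-D$, which gives the first assertion. Taking $w=e_i-e_j$ gives $D_{ij}>0$. Also $D_{ij}=-\langle a_i,a_j\rangle\le1$.

Let $r=d-Ax$. The equation $\nabla V_F(z)=0$ reads $A_F^\top r=p$, and $2V=\|r\|^2+\langle z,p\rangle$. With $v=y-z$,

$$\Psi(y)=-2\langle p,v\rangle+\|v\|^2-v^\top Dv-\langle z,p\rangle=\sum_{i\in F}(y_i^2-2y_i+z_i)-v^\top Dv,$$

which is (6). Finally, expanding $\|r-A_Fu\|^2\ge0$ gives

$$\|r\|^2\ge\|p\|^2-\|u-p\|^2+u^\top Du.$$

Since $\|p\|^2+\langle z,p\rangle=L$, we obtain (7). □

## 3 The gap of the relaxation

### 3.1 Random supports, preliminaries

Let $\Omega=\{\xi\in\{0,1\}^F:\sum_i\xi_i=T\}$. We give $\Omega$ the law $\mathbb P$ of independent Bernoulli variables with means $z_i$, conditioned on their sum being $T$:

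$$\mathbb P(\xi)\propto\prod_{i\in F}z_i^{\xi_i}p_i^{1-\xi_i}.$$

We write $\mathbb E$ for the corresponding expectation. For $\xi\in\Omega$ define

$$\alpha_i=p_i\xi_i,\qquad\beta_i=z_i(1-\xi_i),\qquad v=\xi-z=\alpha-\beta,$$

$$W=\sum_i\alpha_i=\sum_i\beta_i>0,\qquad\phi=-v^\top Dv.$$

By Lemma 3, $\phi=\Psi(\xi)\ge0$.

The law $\mathbb P_S(\xi)=W(\xi)\mathbb P(\xi)/\mathbb E[W]$ is Sampford's design [13,10]. The first identity below is his theorem that $\xi$ has mean $z$ under $\mathbb P_S$. The second expresses the covariances of the design.

**Lemma 4** *We have*

$$\mathbb E[Wv]=0,\qquad\mathbb E[W\phi]=\mathbb E[\alpha^\top D\beta],\qquad\mathbb E\|v\|^2\le\mathbb E[W].$$

*Consequently, some $\xi\in\Omega$ satisfies*

$$4W\phi+\|A_F(\alpha+\beta)\|^2-W-\phi\le0.\tag{8}$$

*Proof* Suppose that $\xi_i=1$ and $\xi_j=0$, and let $\xi'=\xi-e_i+e_j$. Then

$$\mathbb P(\xi)\alpha_i(\xi)\beta_j(\xi)=\mathbb P(\xi')\alpha_j(\xi')\beta_i(\xi'),$$

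since the indices $i,j$ contribute the factor $z_ip_iz_jp_j$ to both sides. Thus every function $g$ on $\Omega$ satisfies

$$\mathbb E\Big[\sum_{i:\,\xi_i=1}\ \sum_{j:\,\xi_j=0}\alpha_i\beta_j\big(g(\xi-e_i+e_j)-g(\xi)\big)\Big]=0.$$

For $g=v$, the inner sum is $\sum_{i,j}\alpha_i\beta_j(e_j-e_i)=-Wv$. For $g=\phi$, the increment is $-2(e_j-e_i)^\top Dv+2D_{ij}$, so the inner sum is $-2W\phi+2\alpha^\top D\beta$. This proves the two identities.

Next,

$$\|v\|^2=\sum_i\alpha_i(1-z_i)+\sum_i\beta_iz_i=W-\langle z,v\rangle,\qquad W=\langle p,\xi\rangle=\langle p,z\rangle-\langle z,v\rangle.$$

The first identity gives $\mathbb E[W\langle z,v\rangle]=0$, that is,

$$\langle p,z\rangle\,\mathbb E\langle z,v\rangle=\mathbb E\big[\langle z,v\rangle^2\big]\ge0.$$

Hence $\mathbb E\|v\|^2\le\mathbb E[W]$.

Finally, $\alpha$ and $\beta$ have disjoint supports, so

$$\|A_F(\alpha+\beta)\|^2=\|v\|^2+\phi-4\alpha^\top D\beta.$$

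The left side of (8) therefore has expectation $\mathbb E[\|v\|^2-W]\le0$. □

**Lemma 5** *We have $\mathbb E\big[W(\phi-\frac1Lp^\top Dp)\big]\le0$.*

*Proof* Let $\Sigma$ be the covariance matrix of $\xi$ under $\mathbb P_S$. The set $C=\{j:\xi_j=0\}$ is a Sampford sample of size $L$ with inclusion probabilities $p$. Gabler's inequality [8] states that

$$\Sigma\preceq\Sigma_0:=\operatorname{diag}(p)-\frac1Lpp^\top.\tag{9}$$

For completeness, we derive (9) from two results of Gårding [9]. A hyperbolic polynomial that is positive on its hyperbolicity cone is log-concave there. Its derivative along a direction in that cone is hyperbolic, with a cone at least as large.

Differentiate $\prod_{i\in F}t_i$ along $\mathbf 1$ a total of $T-1$ times, and then once along $p$. It follows that

$$g(t)=\sum_{\#C=L}\Big(\sum_{i\notin C}p_i\Big)\prod_{j\in C}t_j$$

is log-concave on the positive orthant. After the substitution $t_j\mapsto t_jp_j/z_j$, it is proportional to the generating polynomial of $C$. The Hessian of the logarithm of that polynomial at $\mathbf 1$ is $\Sigma-\operatorname{diag}(p)$, so $\Sigma\preceq\operatorname{diag}(p)$. Since $\Sigma\mathbf 1=0$, we get $w^\top\Sigma w\le\sum_ip_i(w_i-c)^2$ for all $w$ and $c$. The choice $c=\langle p,w\rangle/L$ gives (9).

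The matrix $\Sigma_0-\Sigma$ is positive semidefinite and annihilates $\mathbf 1$. It is thus a sum of matrices $ww^\top$ with $\langle\mathbf 1,w\rangle=0$. By Lemma 3(i), and because $D$ has zero diagonal,

$$\frac{\mathbb E[W\phi]}{\mathbb E[W]}=-\operatorname{tr}(D\Sigma)\le-\operatorname{tr}(D\Sigma_0)=\frac1Lp^\top Dp.\qquad\square$$

### 3.2 Rounding to $k$ non-zero entries

**Proposition 1** *There is a vector $y\ge0$ with $\|y\|_0\le T$ and $f(x[y])\le\frac98V$. If $L\ge2$, the factor $\frac98$ can be replaced by $1+\frac1{4L}$.*

*Proof* **Case $L\ge2$.** Take $u=2p$ in (7). Since $\|p\|^2\le L$, we get $2V\ge4p^\top Dp$. By Lemma 5, some $\xi\in\Omega$ satisfies

$$\Psi(\xi)\le\frac1Lp^\top Dp\le\frac V{2L}.$$

Hence $f(x[\xi])\le(1+\frac1{4L})V\le\frac98V$.

**Case $L=1$.** Now $p$ is a probability vector and one entry must be removed. To reach the factor $9/8$ we also adjust the remaining entries. For $j\in F$ define $y^j$ by

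$$y^j_j=0,\qquad y^j_i=1-\frac{p_i}2\quad(i\ne j).$$

Then $v^j:=y^j-z=\frac12\big(p-(2-p_j)e_j\big)$. For $i\ne l$,

$$\sum_jp_j\,v^j_iv^j_l=-\frac14p_ip_l(3-p_i-p_l).$$

Moreover,

$$\sum_jp_j\sum_{i\ne j}(y^j_i-1)^2=\frac14\sum_ip_i^2(1-p_i)\le\frac1{16}.$$

By (6),

$$8\sum_jp_j\Psi(y^j)\le\frac12+\sum_{i\ne l}2p_ip_l(3-p_i-p_l)D_{il},\tag{10}$$

where the last sum is over ordered pairs.

We compare (10) with (7) for the vector

$$u_i=\frac{8p_i}{3+2p_i}.$$

The identity $(3+2t)^2-2t(5-2t)^2=(1-2t)^2(9-2t)$ gives

$$(u_i-p_i)^2=\frac{p_i^2(5-2p_i)^2}{(3+2p_i)^2}\le\frac{p_i}2,$$

so $\|u-p\|^2\le\frac12$. Furthermore, $(3+t)^2(3-t)\le32$ for $t\in[0,1]$. Together with the arithmetic-geometric mean inequality, this gives for $i\ne l$

$$u_iu_l\ge\frac{64p_ip_l}{(3+p_i+p_l)^2}\ge2p_ip_l(3-p_i-p_l).$$

Since $D_{il}\ge0$, the right side of (10) is at most $\frac12+u^\top Du$, which is at most $2V$ by (7). So $\Psi(y^j)\le V/4$ for some $j$, that is, $f(x[y^j])\le\frac98V$. □

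### 3.3 Rounding with one additional entry

**Proposition 2** *There are vectors $y',y''\ge0$ with $\|y'\|_0\le T$ and $\|y''\|_0\le T+1$ such that*

$$3\Psi(y')+\Psi(y'')\le0.$$

*Proof* Fix $\xi$ satisfying (8), and put

$$s=\frac\phi W\ge0,\qquad\delta=\frac{\|A_F(\alpha+\beta)\|^2}W,\qquad\kappa=1+\frac{\|A_F\alpha\|^2}{3W^2}.$$

Then (8) reads

$$4\phi+\delta\le1+s.\tag{11}$$

We first show that

$$4\phi\kappa\le(1+s)^2.\tag{12}$$

The entries of $D$ lie in $[0,1]$, so

$$\phi=2\alpha^\top D\beta-\alpha^\top D\alpha-\beta^\top D\beta\le2W^2.$$

Thus $s\le2W$, and $2s^2\le4sW=4\phi\le1+s$. It follows that $s\le1$.

Now use $2\alpha=(\alpha+\beta)+v$, the inequality $\|a+b\|^2\le3\|a\|^2+\frac32\|b\|^2$, and $\|A_Fv\|^2=\|v\|^2+\phi\le2W+\phi$. We obtain

$$\frac{4\|A_F\alpha\|^2}{3W}\le\delta+1+\frac s2.$$

Therefore, by $s\le1$ and (11),

$$4\phi\kappa=4\phi+s\,\frac{4\|A_F\alpha\|^2}{3W}\le4\phi+\delta+s+\frac{s^2}2\le(1+s)^2.$$

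This proves (12).

Let $h=Dv$. Choose $j$ maximizing $h_j$ among the indices with $\xi_j=0$, so that $h_j\ge\langle\beta,h\rangle/W$. Define

$$t=\frac{1+s}\kappa,\qquad y'=\xi-\frac t{3W}\alpha,\qquad y''=\xi+te_j.\tag{13}$$

Since $0<t\le2$ and $\alpha_i\le W\xi_i$, both vectors are non-negative. They have $T$ and $T+1$ non-zero entries respectively. By (6),

$$\Psi(y')=\phi+\frac{2t}{3W}\langle\alpha,h\rangle+\frac{t^2}{9W^2}\|A_F\alpha\|^2,\qquad\Psi(y'')=\phi+t^2-2t-2th_j.$$

As $\langle\alpha-\beta,h\rangle=-\phi$, we conclude from (12) that

$$3\Psi(y')+\Psi(y'')\le4\phi-2t(1+s)+\kappa t^2=4\phi-\frac{(1+s)^2}\kappa\le0.\qquad\square$$

### 3.4 The main result

**Theorem 1** *Let $A$ have normalized columns, let $d\in\mathbb R^M$ and let $1\le k<N$. For every $x\in\mathbb R^N$ there are vectors $x',x''$ conforming to $x$, with $\|x'\|_0\le k$ and $\|x''\|_0\le k+1$, such that*

$$f(x')\le\frac98G_Q(x),\qquad\frac34f(x')+\frac14f(x'')\le G_Q(x),\qquad f(x'')\le G_Q(x).\tag{14}$$

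*In particular,*

$$q_k\le m_k\le\frac98q_k\qquad\text{and}\qquad m_k-q_k\le\frac14(m_k-m_{k+1}).$$

*Proof* Change signs so that $x\ge0$, and apply Lemma 2. In case (a), take $x'=x''=\tilde x$.

In case (b), after undoing the normalization, Propositions 1 and 2 give two $k$-sparse vectors and one $(k+1)$-sparse vector. Let $x'$ be the better of the first two and $x''$ the best of all three, as measured by $f$. The first two inequalities in (14) follow from $V\le G_Q(x)$. The third follows from the second, because $f(x'')\le f(x')$. All these vectors are non-negative and supported in $\operatorname{supp}x$, so they conform to $x$ once the signs are restored.

Finally, use $f(x')\ge m_k$ and $f(x'')\ge m_{k+1}$, and take the infimum over $x$. □

**Corollary 1** *The exact and relaxed values interlace,*

$$m_1\ge q_1\ge m_2\ge q_2\ge\dots\ge q_{N-1}\ge m_N,$$

*and the gaps at all sparsity levels together satisfy*

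$$\sum_{k=1}^{N-1}(m_k-q_k)\le\frac14(m_1-m_N).$$

*Proof* Both statements follow from $0\le m_k-q_k\le\frac14(m_k-m_{k+1})$. □

### 3.5 Examples showing that the constants are optimal

**Theorem 2** *Let $k\ge1$.*

*(i) There is an instance with $M=N=k+1$ and $m_k=\frac98q_k>0$.*

*(ii) For every $\theta<\frac k{4k+2}$, there is an instance with $M=N=2k+1$ and $m_k-q_k>\theta(m_k-m_{k+1})$.*

*Hence no constant smaller than $1/4$ is valid in Theorem 1 for all $k$.*

*Proof* (i) Let

$$A_0=\frac12\begin{pmatrix}1&1\\ \sqrt3&-\sqrt3\end{pmatrix},\qquad A=\begin{pmatrix}A_0&0\\0&I_{k-1}\end{pmatrix},\qquad d=(2,0,2,\dots,2)^\top.$$

Omitting one of the first two columns gives the least squares value $3/2$. Omitting any other column gives $2$. So $m_k=3/2$.

For $x=(\frac23,\frac23,2,\dots,2)^\top$ we have $f(x)=8/9$. Taking $z=(\frac12,\frac12,1,\dots,1)$ in (5) gives $Q(x)\le4/9$. Thus $q_k\le4/3$, and equality holds by Theorem 1.

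(ii) Let $N=2k+1$ and $0<c<\frac1{2k}$. The matrix $(1+c)I-c\mathbf 1\mathbf 1^\top$ is positive definite and has unit diagonal. Let $A$ be its square root, and define $d$ by $A^\top d=\mathbf 1$. Least squares on any $j$ columns gives

$$\|d\|^2-2m_j=\frac j{1-c(j-1)}.$$

Taking $z_i=k/N$ in (5), we find

$$2G_Q\Big(\frac tN\mathbf 1\Big)\le\|d\|^2-2t+t^2\Big(\frac1k-\frac{2kc}N\Big).$$

Minimizing over $t$ gives $\|d\|^2-2q_k\ge\big(\frac1k-\frac{2kc}N\big)^{-1}$. As $c\to\frac1{2k}$, this lower bound tends to $\frac{k(2k+1)}{k+1}$, while

$$\|d\|^2-2m_k\to\frac{2k^2}{k+1},\qquad\|d\|^2-2m_{k+1}\to2(k+1).$$

Therefore

$$\liminf_{c\to1/(2k)}\frac{m_k-q_k}{m_k-m_{k+1}}\ge\frac{k/(k+1)}{(4k+2)/(k+1)}=\frac k{4k+2}.\qquad\square$$

*Remark 2* Having many more columns than rows does not close the gap. Take $k=1$ in (i) and append any number of columns $(\cos\vartheta,\sin\vartheta)^\top$ with $\pi/3<\vartheta<2\pi/3$. No two columns are orthogonal, $m_1$ is still $3/2$, and $(\frac23,\frac23,0,\dots,0)^\top$ is still a global minimizer of $G_Q$. Corollary 2.3 in a preprint version of [6] asserts that all local minimizers are $k$-sparse when no two columns are orthogonal and $N\ge M+k+2$. That assertion therefore needs a further hypothesis.

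*Remark 3* The weight of $Q$ in (2) is the smallest one for which a bounded number of additional entries suffices. Let $0<\gamma<1$, $A=I_N$ and $d=\mathbf 1$, so that $2m_K=N-K$. Testing constant vectors gives

$$2\inf(f+\gamma Q)\le N-\frac N{1-\gamma+\gamma N/k}.$$

For large $N$, the relaxed value is thus below $m_K$ for every $K<k/\gamma$.

## 4 A fail-safe with a guarantee

The proof of Theorem 1 gives the following procedure. It can be applied to the output $x$ of any method for minimizing $G_Q$, whether or not that method has converged.

1. Run the reduction of Lemma 2. If it ends with a $k$-sparse vector, return that vector.
2. If $L=1$, form the best of the vectors $y^j$ of Proposition 1. If $L\ge2$, find $\xi\in\Omega$ with $\phi\le\frac1Lp^\top Dp$.
3. Find $\xi\in\Omega$ satisfying (8), and form the two vectors (13).
4. Return the best $k$-sparse candidate $x'$ and the best candidate $x''$ overall.

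**Proposition 3** *The procedure can be carried out deterministically, with a number of arithmetic operations and comparisons polynomial in $M$ and $N$.*

*Proof* The initial $\tau$ is found by sorting. Step 1 has at most $N$ iterations. In each, symmetric Gaussian elimination yields either the minimizer $y^*$ or a direction of non-positive curvature, and a ratio test finds the boundary of $\mathcal C$.

In steps 2 and 3 we need a point $\xi\in\Omega$ with $R(\xi)\le0$, where $R$ is either $W(\phi-\frac1Lp^\top Dp)$ or the left side of (8). In both cases $R$ is a polynomial of degree at most three in $\xi$, and we have shown that $\mathbb E[R]\le0$. We use the method of conditional expectations. Fix the coordinates of $\xi$ one at a time, each time choosing a value of positive conditional probability that keeps the conditional expectation of $R$ non-positive.

There are $O(N^3)$ monomials in $R$. The conditional expectation of each is either zero, or a product of some $z_i$ times a ratio of two coefficients of polynomials of the form $\prod_{i\in S}(p_i+z_it)$. These coefficients can be computed in $O(N^2)$ operations. □

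If $x$ is a global minimizer of $G_Q$, then (14) gives

$$f(x')\le m_k+\frac13(m_k-m_{k+1}).\tag{15}$$

Keeping the $k$ largest entries and refitting them admits no bound of this form, whatever the constant.

*Example* Let $k$ be even, let $N=2k$, and split the indices into two halves. Choose unit columns with $\langle a_i,a_j\rangle=-\frac1{2k}$ for indices in different halves, and with orthogonal columns within each half. This is possible because the Gram matrix has eigenvalues $\frac12$, $1$ and $\frac32$. Let $d=\frac32A\mathbf 1$. If $\sigma_1,\sigma_2$ are the sums of $x$ over the two halves and $\sigma=\sigma_1+\sigma_2$, then

$$2f(x)=\frac{9k}4+\|x\|^2-\frac{\sigma_1\sigma_2}k-\frac32\sigma.$$

By (5) and the Cauchy–Schwarz inequality, $\|x\|^2+2Q(x)\ge\sigma^2/k$. Since $\sigma_1\sigma_2\le\sigma^2/4$,

$$2G_Q(x)\ge\frac{9k}4+\frac{3\sigma^2}{4k}-\frac32\sigma\ge\frac{3k}2.$$

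Equality holds at $\frac12\mathbf 1$, and at any binary vector with $k/2$ ones in each half. Hence $q_k=m_k=3k/4$, and $\frac12\mathbf 1$ is a global minimizer.

For $(k+1)$-sparse vectors we have $\|x\|^2\ge\sigma^2/(k+1)$, and the same computation gives

$$m_k-m_{k+1}\le\frac{3k}{2(3k-1)}<1.$$

By (15), our procedure started at $\frac12\mathbf 1$ loses less than $1/3$. On the other hand, the first half is an admissible choice of the $k$ largest entries of $\frac12\mathbf 1$. Refitting on it gives $f=27k/32$, a loss of $3k/32$.

## 5 Application to non-negative problems

In single-molecule localization microscopy, the application considered in [4], the unknowns are intensities. Let $m_k^+$ and $q_k^+$ be the values of (1) and (2) under the additional constraint $x\ge0$.

**Corollary 2** *The bounds (4) hold with $m_k^+$, $m_{k+1}^+$ and $q_k^+$. If moreover $\langle a_i,a_j\rangle\ge0$ for all $i,j$, then step 1 alone turns any $x\ge0$ into a $k$-sparse vector $x'\ge0$ with $f(x')\le G_Q(x)$. In that case $q_k^+=m_k^+$.*

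*Proof* A vector that conforms to a non-negative vector is non-negative, so the first statement follows from Theorem 1.

For the second, no change of signs is made when $x\ge0$. A reduced configuration has $\#F=T+L\ge2$, and by Lemma 3(i) the columns indexed by $F$ have pairwise negative inner products. Case (b) of Lemma 2 is therefore impossible. □

The hypothesis on the columns holds for convolution with a non-negative point spread function followed by summation over pixels. This agrees with the report in [4] that the fail-safe was never needed in the microscopy experiments. It does not fully explain that observation, since those experiments impose positivity through a penalty and compute critical points.

## 6 Conclusion

The relaxation $G_Q$ is not exact, but its error obeys two bounds that hold for every matrix with normalized columns. The constrained optimum exceeds the relaxed one by a factor of at most $9/8$, and by at most a quarter of the gain from one more non-zero entry. The first bound is attained by two columns at an angle of $120^\circ$. The second is approached by the vertices of a large regular simplex. Both come from an explicit rounding, although minimizing $G_Q$ remains a non-convex problem. For a fixed $k$, we have shown that the best constant in the second bound lies between $k/(4k+2)$ and $1/4$, and we leave its exact value open.
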